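# A SHARP THRESHOLD FOR BOUNDED PENALTY PARAMETERS IN THE AUGMENTED LAGRANGIAN AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Lagrangian Affine Scaling (ALAS) method of Wang and Zhang renews its least squares multipliers only when the constraint violation meets a target, the $j$-th target being $r_j=r_0\beta^j$. The known bound on its penalty parameters assumes that the target is met at all late iterations. We study what happens without this assumption. We consider runs converging to a KKT point that satisfies LICQ, strict complementarity and second order sufficiency, with its multiplier within the safeguards. Suppose that the subproblems are solved exactly and that the reduced model Hessians have relative error at most $\rho<1$, subject to a one-sided restriction coming from the ratio test. Then the penalty parameters are bounded if $\rho<\beta$. For every $\rho\in(\beta,1)$ they tend to infinity on a strongly convex quadratic program in two variables with a constant model Hessian. Their exact order there is $\exp(\gamma\sqrt k)$ when the penalty factor exceeds $\rho/\beta$. With varying model Hessians, their worst growth exponent in terms of the accuracy is exactly $1-\log\rho/\log\beta$. Finally, we allow general decreasing targets and impose a lower bound on the trust region radius after each multiplier update. Boundedness then holds for all bounded model Hessians and all admissible inexact steps if and only if $r_j^{1/j}\to1$.

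**Key words.** augmented Lagrangian, affine scaling, trust region, least squares multipliers, feasibility targets, boundedness of penalty parameter

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

This paper concerns the penalty parameters generated by the ALAS method of Wang and Zhang [13] for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s. t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. ALAS combines the trust region method of Wang and Yuan [12] with the affine scaling of Coleman and Li [3]. Each iteration takes a single step on a quadratic model of the augmented Lagrangian. If the new constraint violation meets the current target, the multipliers are recomputed and the target is multiplied by a constant $\beta\in(0,1)$.

Boundedness of penalty parameters is well understood for methods with an inner loop. Conn, Gould and Toint [4] prove it under regularity assumptions, and further results are given in [1, 2]. Fernández and Solodov [6] give a local theory under second order sufficiency alone. In these works a multiplier update waits until the subproblem has been solved to a suitable accuracy. The adaptive method of Curtis, Jiang and Robinson [5] also tests stationarity before updating. At the other extreme, the diagonalized methods of Tapia [11] and the recent fixed-penalty method of Liu, Deng, Wang and Wen [9] update the multipliers after every step.

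ALAS belongs to neither class, since its updates are decided by feasibility alone. Theorem 4.2 of [13] bounds its penalty parameters along a convergent run under LICQ, strict complementarity and a further assumption, called AS.5 there, that the multipliers are updated at every late iteration. This is an assumption on the run, and it is supported in [13] by a heuristic argument for $\beta$ close to 1. We ask how fast the targets may decrease if the penalty parameters are to stay bounded without it.

The difficulty is that a nearly feasible iterate can use up many targets while its multiplier estimate is still poor. When a target is finally missed, that estimate is frozen, and raising the penalty parameter may be the only way to meet the target.

Our contributions are the following. The positive results concern runs that converge to a nondegenerate minimizer, as specified in **A.1**–**A.3** below.

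Firstly, for exact subproblem solutions, we show that $\beta$ is the threshold for the relative error $\rho$ of the reduced model Hessian, defined in **A.4**. The penalty parameters are bounded for $\rho<\beta$ (Theorem 4.2), and in particular for exact Hessians. For each $\rho\in(\beta,1)$ they are unbounded on a strongly convex quadratic program, from an open set of starting points (Theorem 5.2). Thus AS.5 cannot simply be deleted from [13, Theorem 4.2], however close $\beta$ is to 1.

Secondly, we determine the growth above the threshold. The worst exponent of the penalty parameter as a function of the reciprocal accuracy is $1-\log\rho/\log\beta$ (Theorems 4.2 and 5.7). As $\rho\to1$ this tends to 1, the exponent of the plain quadratic penalty method. For the example with a constant model Hessian, the order is $\exp(\gamma\sqrt k)$ with an explicit $\gamma$, provided the penalty factor exceeds $\rho/\beta$ (Theorem 5.6).

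Thirdly, after adding a standard safeguard on the radius, we characterize the targets that work for all bounded model Hessians and all admissible inexact steps. They are those with $r_j^{1/j}\to1$ (Corollary 5.3). An example is $r_j=r_0(j+1)^{-2}$, which also has the summability used in the global analysis of [13]. Without a second order condition, no summable targets work for all problems (Proposition 5.4).

Section 2 recalls the method. Section 3 studies runs with unbounded penalty parameters, and Section 4 derives the boundedness results. Section 5 gives the examples, and Section 6 concludes.

**Notation.** We write $g=\nabla f$ and denote the Jacobian of $c$ by $A$. A subscript $k$ indicates evaluation at $x_k$, and an index set used as a subscript selects components or rows. The norm $\|\cdot\|$ is Euclidean, $z^+$ is the positive part of $z$, and $D^\dagger$ is the pseudoinverse of $D$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letters $C$ and $\omega$ denote positive constants that may change from line to line.

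## 2. The ALAS method with general targets.

### 2.1. Affine scaling trust region subproblem.

Let

$$\mathcal L(x;\lambda,\sigma)=f(x)-\lambda^Tc(x)+\frac\sigma2\|c(x)\|^2,\qquad \bar g_k=\nabla_x\mathcal L(x_k;\lambda_k,\sigma_k).$$

The diagonal matrix $D_k$ has $[D_k]_{ii}=\sqrt{x_{ki}}$ if $\bar g_{ki}>0$, and $[D_k]_{ii}=1$ otherwise. Given a symmetric matrix $B_k$, the model is

$$q_k(s)=(g_k-A_k^T\lambda_k)^Ts+\frac12s^TB_ks+\frac{\sigma_k}2\|c_k+A_ks\|^2 .$$

A step $s$ is *feasible* if it lies in the range of $D_k$, $\|D_k^\dagger s\|\le\Delta_k$, and $x_k+s\ge0$. For a feasible step $s_k$, put $d_k=D_k^\dagger s_k$ and

$$\mathrm{Pred}_k=q_k(0)-q_k(s_k),\qquad \mathrm{Ared}_k=\mathcal L(x_k;\lambda_k,\sigma_k)-\mathcal L(x_k+s_k;\lambda_k,\sigma_k).$$

We call $s_k$ *exact* if it minimizes $q_k$ over the feasible steps. We call it *admissible* if $\mathrm{Pred}_k$ is at least a fixed fraction $\bar\beta\in(0,1)$ of the reduction given by an exact step. This is condition (2.11) of [13].

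### 2.2. Multipliers and targets.

We use the multiplier estimate (2.13) of [13] throughout. Thus $\lambda(x)$ is obtained by minimizing $\|(x-g(x)+A(x)^T\lambda)^+-x\|$ over $\lambda$ and projecting the result onto a box $[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}<0<\lambda_{\max}$.

DEFINITION 2.1. *A target sequence is a positive nonincreasing sequence $\{r_j\}$ tending to zero. Its rate is*

$$\beta_*=\liminf_{j\to\infty}r_j^{1/j}\in[0,1].$$

The method of [13] uses the geometric targets $r_j=r_0\beta^j$, for which $\beta_*=\beta$.

### 2.3. Algorithm description.

**Algorithm 1** ALAS with targets $\{r_j\}$

**Step 0: Initialization.** Choose $x_0\ge0$, $\sigma_0>0$, $\delta>0$, $\theta_1,\theta>1$, $0<\eta<\eta_1<\frac12$ and $0<\Delta_0\le\Delta_{\max}$. Set $\lambda_0=\lambda(x_0)$ and $k=j=0$.

**Step 1: Termination Test.** Compute $\chi_k=\|c_k\|+\|D_k\bar g_k\|$, and stop if $\chi_k=0$. While $D_k\bar g_k=0$, multiply $\sigma_k$ by $\theta_1$ and recompute $\bar g_k$ and $D_k$.

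**Step 2: Trial Step.** Compute an admissible step $s_k$. If $\mathrm{Ared}_k<\eta\,\mathrm{Pred}_k$, reject it: set $\Delta_{k+1}=\|d_k\|/4$, keep all other quantities, increase $k$ and go to Step 1.

**Step 3: Iterate and Radius.** Set $x_{k+1}=x_k+s_k$ and

$$\Delta_{k+1}=\begin{cases}\min\{\max\{\Delta_k,1.5\|d_k\|\},\Delta_{\max}\},&\mathrm{Ared}_k/\mathrm{Pred}_k\ge1-\eta_1,\\ \Delta_k,&\mathrm{Ared}_k/\mathrm{Pred}_k\in[\eta_1,1-\eta_1),\\ \max\{0.5\Delta_k,0.75\|d_k\|\},&\text{otherwise.}\end{cases}$$

**Step 4: Penalty Parameter.** Set $\sigma_{k+1}=\theta\sigma_k$ if

$$\mathrm{Pred}_k<\frac\delta{\sigma_k}\min\{\Delta_k\|c_k\|,\|c_k\|^2\}, \tag{2.1}$$

and $\sigma_{k+1}=\sigma_k$ otherwise.

**Step 5: Multipliers.** If $\|c_{k+1}\|\le r_j$, set $\lambda_{k+1}=\lambda(x_{k+1})$ and increase $j$. Otherwise set $\lambda_{k+1}=\lambda_k$. Choose $B_{k+1}$, increase $k$ and go to Step 1.

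Each multiplication of the penalty parameter, in Step 1 or Step 4, is called a *raise*. For $\varepsilon>0$, let $\sigma(\varepsilon)$ be the supremum of the penalty parameters generated when the stopping test is replaced by $\chi_k\le\varepsilon$.

As in [13], we consider infinite runs in which each loop in Step 1 is finite. Lemma 3.2 of [13] states that an admissible step satisfies

$$\mathrm{Pred}_k\ge\frac{\bar\beta\|D_k\bar g_k\|}2\min\left\{\frac{\|D_k\bar g_k\|}{\|D_k(B_k+\sigma_kA_k^TA_k)D_k\|},\ \Delta_k,\ \frac{\|D_k\bar g_k\|}{\|\bar g_k\|}\right\}. \tag{2.2}$$

At a fixed iterate the model error is $O(\Delta_k^2)$, so a step is accepted after finitely many rejections. Hence infinitely many steps are accepted.

## 3. Local behavior with unbounded penalty parameters.

The following assumptions are used in Sections 3 and 4.

**A.1** *$f$ and $c$ are twice continuously differentiable, and $\{B_k\}$ is bounded.*

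**A.2** *$\{x_k\}$ converges to a KKT point $x^*$ satisfying LICQ and strict complementarity, whose multiplier $\lambda^*$ lies in $[\lambda_{\min},\lambda_{\max}]$.*

Let $\mathcal A=\{i:x_i^*=0\}$, let $\mathcal I$ be its complement, and put

$$\ell(x)=f(x)-f(x^*)-(\lambda^*)^Tc(x),\quad z^*=\nabla\ell(x^*),\quad H=\nabla^2\ell(x^*),\quad A^*=A(x^*).$$

Then $z^*_{\mathcal I}=0$, $z^*_{\mathcal A}>0$, and $[(A^*)^T]_{\mathcal I}$ has full column rank. Let the columns of $Z$ be an orthonormal basis of $\{s:A^*s=0,\ s_{\mathcal A}=0\}$.

**A.3** *$Z^THZ$ is positive definite.*

By [13, Lemma 4.1], for $x\ge0$ near $x^*$ the estimate $\lambda(x)$ is the projection of the unique minimizer of $\|[g(x)-A(x)^T\lambda]_{\mathcal I}\|$. It is therefore Lipschitz there, and $\lambda(x^*)=\lambda^*$.

*Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$ whose target is $r_j$. Every stage ends, because $c_k\to0$. Writing $e_k=x_k-x^*$ and $\mu_k=\lambda_k-\lambda^*$, we have in stage $j$

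$$\|\mu_k\|\lesssim\|e_{k_j}\|\to0,\qquad\text{and}\qquad \|c_k\|>r_j\ \text{ if }x_k\ne x_{k_j}. \tag{3.1}$$

We measure the error by $\Phi_\sigma(x)=\ell(x)+\frac\sigma2\|c(x)\|^2$. Note that

$$\mathcal L(x;\lambda^*+\mu,\sigma)-f(x^*)=\Phi_\sigma(x)-\mu^Tc(x). \tag{3.2}$$

The estimates in the first lemma are uniform in $\sigma$.

LEMMA 3.1. *Under **A.1**–**A.3**, let $x\ge0$ be sufficiently close to $x^*$, let $e=x-x^*$, and let $\sigma$ be sufficiently large. Then*

$$\Phi_\sigma(x)\asymp\|e\|^2+\|x_{\mathcal A}\|_1+\sigma\|c(x)\|^2. \tag{3.3}$$

*If also $\|\sigma c(x)-\mu\|$ is sufficiently small, then*

$$\nabla_x\mathcal L(x;\lambda^*+\mu,\sigma)^Te\ \ge\ \tfrac12\Phi_\sigma(x)-\|\mu\|\|c(x)\|. \tag{3.4}$$

*Proof.* We have $\ell(x)=(z^*)^Te+\frac12e^THe+o(\|e\|^2)$ and $(z^*)^Te\asymp\|x_{\mathcal A}\|_1$. This gives the upper bound in (3.3).

By **A.3** and Finsler's lemma, the form $e^THe+\bar\sigma(\|A^*e\|^2+\|e_{\mathcal A}\|^2)$ is positive definite for some $\bar\sigma>0$. Near $x^*$ we have $\|c(x)\|^2=\|A^*e\|^2+o(\|e\|^2)$ and $\frac14(z^*)^Te\ge\frac{\bar\sigma}2\|e_{\mathcal A}\|^2$. Hence, for $\sigma\ge2\bar\sigma$,

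$$\Phi_\sigma(x)\ge\tfrac34(z^*)^Te+\omega\|e\|^2+\tfrac\sigma4\|c(x)\|^2 .$$

This proves (3.3), and shows that $(z^*)^Te\le\frac43\Phi_\sigma(x)$.

The gradient in (3.4) is $\nabla\ell+A^T(\sigma c-\mu)$. Moreover, $\nabla\ell^Te=2\ell-(z^*)^Te+o(\|e\|^2)$ and $Ae=c+O(\|e\|^2)$. So the left side of (3.4) equals

$$2\Phi_\sigma-(z^*)^Te-\mu^Tc+o(\|e\|^2)+O(\|\sigma c-\mu\|\|e\|^2),$$

and (3.4) follows. □

We record two consequences. Put $\Phi_k=\Phi_{\sigma_k}(x_k)$. For large $k$, the entries of $D_k$ indexed by $\mathcal I$ are bounded away from zero, and $[D_k]_{ii}\ge\sqrt{x_{ki}}$ for $i\in\mathcal A$. Thus $e_k$ is in the range of $D_k$, and

$$\|D_k^\dagger e_k\|^2\lesssim\Phi_k. \tag{3.5}$$

Also, by (3.3),

$$|\mu^Tc(x)|\le C\|\mu\|\sqrt{\Phi_\sigma(x)/\sigma}\le\tfrac12\Phi_\sigma(x)+C'\|\mu\|^2/\sigma. \tag{3.6}$$

*In the rest of this section we assume **A.1**–**A.3**, admissible steps, and $\sigma_k\to\infty$. All estimates refer to sufficiently large $k$ and $j$.* We first describe the situation at a raise.

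LEMMA 3.2. *Suppose that the penalty parameter is raised from a value $\sigma$ in iteration $k$ of stage $j$. Then $x_k\ne x_{k_j}$ and*

$$\chi_k\lesssim\|c_k\|,\qquad r_j<\|c_k\|\lesssim\|\mu_k\|/\sigma. \tag{3.7}$$

*From this raise to the end of the stage, the current point $x$ and the current parameter $\sigma'$ satisfy $\sigma'\Phi_{\sigma'}(x)\lesssim\|\mu_k\|^2$.*

*Proof.* Let $D$, $\bar g$ and $\Phi$ be evaluated at $x_k$ with the value $\sigma$. For both kinds of raise, $c_k\ne0$. In Step 1 we have $D\bar g=0$. In Step 4, both denominators inside the minimum in (2.2) are $O(\sigma)$, so (2.1) gives

$$\|D\bar g\|\min\{\|D\bar g\|,\Delta_k\}\lesssim\|c_k\|\min\{\|c_k\|,\Delta_k\}.$$

In either case $\|D\bar g\|\lesssim\|c_k\|$. Since $\chi_k=\|c_k\|$ whenever the loop in Step 1 is entered, the bound on $\chi_k$ follows.

Now $\bar g_{\mathcal I}=[\nabla\ell(x_k)]_{\mathcal I}+[A_k^T]_{\mathcal I}(\sigma c_k-\mu_k)$ tends to zero along the raises. By LICQ, so does $\sigma c_k-\mu_k$. Then (3.3)–(3.5) yield

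$$\tfrac12\Phi\le(D\bar g)^TD^\dagger e_k+\|\mu_k\|\|c_k\|\lesssim\big(\sqrt\Phi+\|\mu_k\|\big)\sqrt{\Phi/\sigma}.$$

As $\sigma$ is large, we obtain $0<\sigma\Phi\lesssim\|\mu_k\|^2$, and hence $\sigma\|c_k\|\lesssim\|\mu_k\|$. If $x_k=x_{k_j}$, then $\|\mu_k\|^2\lesssim\Phi$ by (3.1), which forces $\sigma\lesssim1$. Therefore $x_k\ne x_{k_j}$, and $\|c_k\|>r_j$.

Accepted steps decrease $\mathcal L$. By (3.2) and (3.6), any succession of them with fixed multipliers and fixed $\sigma$ preserves the bound $\sigma\Phi_\sigma\lesssim\|\mu_k\|^2$, with a constant independent of the number of steps. A raise multiplies $\sigma\Phi_\sigma$ by a bounded factor, by (3.3). Applying these facts to the most recent raise proves the last assertion. □

The bound (2.2) deteriorates as $\sigma_k$ grows. The next one does not.

LEMMA 3.3. *There is $\varepsilon_0>0$ such that, if $\sigma_k\Phi_k\le\varepsilon_0$ and $\|\mu_k\|\|c_k\|\le\Phi_k/4$, then*

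$$\mathrm{Pred}_k\gtrsim\sqrt{\Phi_k}\,\min\{\Delta_k,\sqrt{\Phi_k}\}.$$

*Proof.* We may assume $\Phi_k>0$. Since $\sigma_k\|c_k\|\lesssim\sqrt{\varepsilon_0}$ and $\mu_k\to0$, (3.4) gives $\bar g_k^Te_k\ge\Phi_k/4$ when $\varepsilon_0$ is small. Moreover,

$$\sigma_k\|A_ke_k\|^2\lesssim\sigma_k\|c_k\|^2+\sigma_k\|e_k\|^4\lesssim\Phi_k .$$

Thus $q_k(0)-q_k(-\tau e_k)\ge(\tau/4-C\tau^2)\Phi_k$. By (3.5), the step $-\tau e_k$ is feasible when $\tau$ is a small fixed multiple of $\min\{1,\Delta_k/\sqrt{\Phi_k}\}$. Admissibility gives the result. □

To compare successive stages we use a merit function of the type introduced by Fletcher [7], which Powell and Yuan [10] used with trust regions. Here it serves only in the analysis. Define

$$\Psi_j=\mathcal L\big(x_{k_j};\lambda(x_{k_j}),\sigma_{k_j}\big)-f(x^*),$$

and let $S_j$ be the sum of $\mathrm{Ared}_k$ over the accepted steps of stage $j$. By Lemma 3.2 there is no raise in iteration $k_j$, so $\sigma_{k_j}$ is unambiguous. Also $x_{k_j}\ne x^*$, since otherwise the algorithm would stop. By (3.1), (3.3) and (3.6),

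$$\Psi_j=(1+o(1))\Phi_{k_j}>0,\qquad\|\mu_{k_j}\|^2\lesssim\Psi_j. \tag{3.8}$$

LEMMA 3.4. *Along the stages containing a raise, $\Psi_{j+1}=o(\Psi_j)$. Along the other stages,*

$$\Psi_{j+1}=\Psi_j-(1+o(1))S_j. \tag{3.9}$$

*Furthermore, $\sigma_k\Phi_k\to0$, $\sigma_kc_k\to0$ and $\bar g_k\to z^*$.*

*Proof.* If stage $j$ contains a raise, Lemma 3.2 and (3.8) give

$$\sigma_{k_{j+1}}\Psi_{j+1}\lesssim\|\mu_{k_j}\|^2\lesssim\Psi_j. \tag{3.10}$$

This proves the first assertion.

Write $\sigma=\sigma_{k_j}$. As long as no raise has occurred in stage $j$, we have $\mathcal L-f(x^*)\le\Psi_j$. By (3.6) and (3.8), the current point $x$ then satisfies

$$\Phi_\sigma(x)\le3\Psi_j,\qquad\|\mu_{k_j}\|\|c(x)\|\lesssim\Psi_j/\sqrt\sigma. \tag{3.11}$$

Consider a stage with no raise and with $3\sigma\Psi_j\le\varepsilon_0$. We claim that

$$\sqrt{\Psi_j}\,\|x_{k_{j+1}}-x_{k_j}\|\lesssim S_j. \tag{3.12}$$

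By (3.11), all points of the stage, including $x_{k_{j+1}}$, lie within $O(\sqrt{\Psi_j})$ of $x^*$. This proves (3.12) when $S_j\ge\Psi_j/2$. When $S_j<\Psi_j/2$, (3.2) and (3.11) give $\Phi_k\ge\Psi_j/3$ throughout the stage, so Lemma 3.3 applies. Each accepted step has $\|s_k\|\lesssim\min\{\Delta_k,\sqrt{\Psi_j}\}$, and therefore $\mathrm{Ared}_k\gtrsim\sqrt{\Psi_j}\|s_k\|$. Summing proves (3.12).

For such a stage,

$$\Psi_{j+1}=\Psi_j-S_j-\big(\lambda(x_{k_{j+1}})-\lambda(x_{k_j})\big)^Tc_{k_{j+1}}.$$

Since $\lambda(\cdot)$ is Lipschitz and $\|c_{k_{j+1}}\|\lesssim\sqrt{\Psi_j/\sigma}$, the last term is $O(S_j/\sqrt\sigma)$ by (3.12). Hence (3.9) holds, and $\sigma_{k_{j+1}}\Psi_{j+1}\le\sigma_{k_j}\Psi_j$.

Infinitely many stages contain a raise. Along them the left side of (3.10) tends to zero, because $\mu_k\to0$. By induction, $3\sigma_{k_j}\Psi_j\le\varepsilon_0$ for all large $j$, and $\sigma_{k_j}\Psi_j\to0$. Using (3.11) before the first raise of a stage and Lemma 3.2 after it, we obtain $\sigma_k\Phi_k\to0$. The other two limits follow from $\sigma_k^2\|c_k\|^2\lesssim\sigma_k\Phi_k$. □

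We can now compare the progress per stage with the rate of the targets.

LEMMA 3.5. *Suppose that $S_j\ge(1-\rho^2-o(1))\Psi_j$ for some $\rho\in(0,1)$. Then $\beta_*\le\rho$. If $\beta_*>0$, then also*

$$\limsup_{\varepsilon\to0}\frac{\log\sigma(\varepsilon)}{\log(1/\varepsilon)}\le1-\frac{\log\rho}{\log\beta_*}. \tag{3.13}$$

*Proof.* Lemma 3.4 gives $\limsup\Psi_{j+1}/\Psi_j\le\rho^2$. Hence $\|\mu_{k_j}\|\lesssim\bar\rho^{\,j}$ for each $\bar\rho\in(\rho,1)$. By (3.7), a raise from the value $\sigma$ in iteration $k$ of stage $j$ satisfies

$$\sigma\lesssim\bar\rho^{\,j}/\|c_k\|\le\bar\rho^{\,j}/r_j .$$

If $\beta_*>\rho$, choosing $\bar\rho<\beta_*$ contradicts $\sigma_k\to\infty$.

Now let $0<b<\beta_*$ and $\kappa=\log\bar\rho/\log b\in(0,1)$. Since $b^j\lesssim r_j<\|c_k\|$, we have $\bar\rho^{\,j}\lesssim\|c_k\|^\kappa$. Thus every late raise satisfies $\sigma\lesssim\|c_k\|^{\kappa-1}\lesssim\chi_k^{\kappa-1}$. It follows that $\sigma(\varepsilon)=O(\varepsilon^{\kappa-1})$. Letting $\bar\rho\downarrow\rho$ and $b\uparrow\beta_*$ proves (3.13). □

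Finally, we record the accuracy of the model. The penalty terms of $\mathcal L(x_k+s_k;\lambda_k,\sigma_k)$ and $q_k(s_k)$ differ by $O(\sigma_k\|c_k+A_ks_k\|\|s_k\|^2+\sigma_k\|s_k\|^4)$. So, along any subsequence with $\sigma_k\|s_k\|^2\to0$ and $\sigma_k\|c_k+A_ks_k\|\to0$, Taylor's formula gives

$$\mathrm{Ared}_k=\mathrm{Pred}_k+\tfrac12s_k^T(B_k-H)s_k+o(\|s_k\|^2). \tag{3.14}$$

## 4. Boundedness of penalty parameters.

### 4.1. Model Hessians with a given relative error.

Our condition on $B_k$ involves only its restriction to the tangent space. Let $\rho\in(0,1)$.

**A.4** *For all large $k$,*

$$(1-\rho)\,Z^TB_kZ\ \preceq\ Z^THZ\ \preceq\ \nu\,Z^TB_kZ,\qquad\text{where }\nu=\min\{1+\rho,\,2-2\eta_1\}.$$

The bound $2-2\eta_1$ keeps the ratio test from shrinking the radius. With the values $\eta_1=0.1$ and $\beta=0.6$ used in [13], it imposes no restriction in the range $\rho<\beta$.

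LEMMA 4.1. *Under **A.1**–**A.4**, suppose that the steps are exact and $\sigma_k\to\infty$. Then for all large $k$ the step is accepted, $\|d_k\|<\Delta_k$, $[x_{k+1}]_{\mathcal A}=0$, and*

$$\|s_k\|^2+\sigma_k\|A_ks_k\|^2\lesssim\Phi_k+\|\mu_k\|^2/\sigma_k. \tag{4.1}$$

*Proof.* Write $s=s_k$ and $Q=s^TB_ks+\sigma_k\|A_ks\|^2$. Since $\tau=1$ minimizes $q_k(\tau s)$ on $[0,1]$, we have

$$Q\le-\bar g_k^Ts,\qquad Q\le2\,\mathrm{Pred}_k. \tag{4.2}$$

By the definition of $Z$,

$$\|s-ZZ^Ts\|\lesssim\|A_ks\|+\|s_{\mathcal A}\|+\|e_k\|\|s\|. \tag{4.3}$$

The matrices $Z^TB_kZ\succeq\frac12Z^THZ$ are uniformly positive definite, $\{B_k\}$ is bounded, and $\sigma_k\to\infty$. Hence

$$Q\ge\omega\big(\|s\|^2+\sigma_k\|A_ks\|^2\big)-C\|s_{\mathcal A}\|^2. \tag{4.4}$$

The rest of the proof has three steps.

*Step 1: We prove (4.1).* Since $\bar g_k\to z^*$, we have $[D_k]_{ii}=\sqrt{x_{ki}}$ for $i\in\mathcal A$. With $a_k=\|[x_k]_{\mathcal A}\|_1^{1/2}$, this gives $\|s_{\mathcal A}\|\le a_k\Delta_k\to0$. Feasibility implies $s_i\ge|s_i|-2x_{ki}$, so

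$$-\bar g_k^Ts\le-\omega\|s_{\mathcal A}\|_1+Ca_k^2+C\|e_k\|\|s\|+\|\sigma_kc_k-\mu_k\|\|A_ks\|.$$

Combine this with (4.2) and (4.4). The term $\omega\|s_{\mathcal A}\|_1$ absorbs $C\|s_{\mathcal A}\|^2$, and Young's inequality together with (3.3) yields (4.1). By Lemma 3.4, the right side of (4.1) is $o(1/\sigma_k)$. Therefore (3.14) applies.

*Step 2: We prove $\|s_{\mathcal A}\|^2=o(\mathrm{Pred}_k)$.* By LICQ, any prescribed $w_{\mathcal A}$ extends to a vector $w$ with $A_kw=0$ and $\|w\|\lesssim\|w_{\mathcal A}\|$. First take $w_{\mathcal A}=-[x_k]_{\mathcal A}$. Then $\|D_k^\dagger w\|\lesssim a_k$, and $q_k(0)-q_k(\tau w)\gtrsim\tau a_k^2$ for $\tau\in[0,1]$. Thus

$$\mathrm{Pred}_k\gtrsim a_k\min\{a_k,\Delta_k\}.$$

Along a subsequence with $\Delta_k\to0$, the claim follows from $\|s_{\mathcal A}\|^2\le a_k^2\Delta_k^2$.

Along a subsequence with $\Delta_k$ bounded away from zero, take instead $w_{\mathcal A}=-[x_k+s]_{\mathcal A}\le0$. The step $s+w$ is feasible for large $k$, since its scaled norm tends to zero. Moreover,

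$$q_k(s+w)-q_k(s)=(z^*)^Tw+o(\|w\|),$$

which is negative unless $w=0$. Exactness therefore forces $s_{\mathcal A}=-[x_k]_{\mathcal A}$ and $d_k\to0$. In particular, $\|s_{\mathcal A}\|^2\le a_k^4=o(\mathrm{Pred}_k)$. Every subsequence has a further subsequence of one of these two kinds, so the claim holds.

*Step 3: We bound the radii from below.* By (4.2), (4.4) and Step 2, $\|s\|^2+\sigma_k\|A_ks\|^2\lesssim\mathrm{Pred}_k$. Then (4.3) gives $\|s-ZZ^Ts\|^2=o(\mathrm{Pred}_k)$. Since $\nu>1$, **A.4** and (4.2) imply

$$s^T(H-B_k)s\le(\nu-1)s^TB_ks+o(\mathrm{Pred}_k)\le\big(2(\nu-1)+o(1)\big)\mathrm{Pred}_k .$$

By (3.14), $\mathrm{Ared}_k/\mathrm{Pred}_k\ge2-\nu-o(1)>\eta_1$. Thus all late steps are accepted, and the radii are eventually nondecreasing. The second case of Step 2 gives the remaining assertions. □

THEOREM 4.2. *Under **A.1**–**A.4**, suppose that the steps are exact.*

(i) *If $\rho<\beta_*$, then $\{\sigma_k\}$ is bounded.*

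(ii) *If $0<\beta_*\le\rho$, then (3.13) holds.*

*Proof.* Both assertions hold if $\{\sigma_k\}$ is bounded, so suppose $\sigma_k\to\infty$. It suffices to verify the hypothesis of Lemma 3.5.

Let $k=k_j$, $\Phi=\Phi_k$ and $\sigma=\sigma_k$. By (3.8) and (4.1), $\|\mu_k\|+\|s_k\|\lesssim\sqrt\Phi$. By Lemma 4.1, the trust region is inactive, as are the bounds indexed by $\mathcal I$. Hence

$$\big[\nabla\ell(x_k)+B_ks_k+A_k^T\big(\sigma(c_k+A_ks_k)-\mu_k\big)\big]_{\mathcal I}=0. \tag{4.5}$$

LICQ gives $\sigma\|c_k+A_ks_k\|\lesssim\sqrt\Phi$. As $\sigma\Phi\to0$, it follows that

$$\sigma\|c_{k+1}\|^2\lesssim\Phi/\sigma+\sigma\Phi^2=o(\Phi).$$

At both $x_k$ and $x_{k+1}$, the vectors $c(x)$ and $x_{\mathcal A}$ are $o(\sqrt\Phi)$. Thus, with $\xi=Z^Te_k$ and $\xi'=Z^Te_{k+1}$,

$$e_k=Z\xi+o(\sqrt\Phi),\qquad e_{k+1}=Z\xi'+o(\sqrt\Phi).$$

Multiply (4.5) by $Z_{\mathcal I}^T$. Using $Z_{\mathcal A}=0$ and $A_kZ\to0$, we obtain

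$$\xi'=\big(I-(Z^TB_kZ)^{-1}Z^THZ\big)\xi+o(\sqrt\Phi).$$

This matrix is self-adjoint for the inner product defined by $Z^THZ$, and by **A.4** its eigenvalues lie in $[-\rho,\rho]$. Also $(z^*)^Te_{k+1}=0\le(z^*)^Te_k$. Therefore

$$\Phi_\sigma(x_{k+1})=\tfrac12\xi'^TZ^THZ\xi'+o(\Phi)\le\tfrac{\rho^2}2\,\xi^TZ^THZ\xi+o(\Phi)\le(\rho^2+o(1))\Phi .$$

By (3.2), (3.6) and (3.8), $S_j\ge\mathrm{Ared}_k\ge(1-\rho^2-o(1))\Psi_j$, as required. □

COROLLARY 4.3. *Under **A.1**–**A.3**, let the targets be geometric with any $\beta\in(0,1)$, let the steps be exact, and suppose $Z^T(B_k-H)Z\to0$. Then $\{\sigma_k\}$ is bounded. This applies when $B_k$ is the Hessian of $f-\lambda_k^Tc$ at $x_k$.*

*Proof.* **A.4** holds for every $\rho\in(0,1)$. The last assertion follows from $\lambda_k\to\lambda^*$, which is (3.1). □

### 4.2. Arbitrary bounded model Hessians.

We now allow inexact steps and drop **A.4**. In exchange we use a familiar device (see, e.g., [8]).

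**Radius safeguard.** *Whenever the multipliers are updated in Step 5, replace $\Delta_{k+1}$ by $\max\{\Delta_{k+1},\Delta_{\min}\}$, where $\Delta_{\min}\in(0,\Delta_{\max}]$ is fixed.*

Section 3 does not use the rule for the radius after an accepted step, so its results remain valid.

THEOREM 4.4. *Under **A.1**–**A.3**, suppose that the steps are admissible, the radius safeguard is used, and $r_j^{1/j}\to1$. Then $\{\sigma_k\}$ is bounded.*

*Proof.* Suppose $\sigma_k\to\infty$. Consider the iterations of a late stage $j$ up to and including its first accepted step. They have $x_k=x_{k_j}$, so by Lemma 3.2 they share the values $\sigma=\sigma_k$ and $\Phi=\Phi_k$. By (3.8) and Lemma 3.4, Lemma 3.3 applies to each of them.

We claim that each rejected step among them has $\|d_k\|\gtrsim\sqrt\Phi$. We may assume $\|d_k\|\le\sqrt\Phi$, so that $\|s_k\|\lesssim\sqrt\Phi$. From $\mathrm{Pred}_k>0$ and $-(z^*)^Ts_k\le(z^*)^Te_k\lesssim\Phi$, we get

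$$\sigma\|c_k+A_ks_k\|^2\le\sigma\|c_k\|^2-2(\nabla\ell(x_k)-A_k^T\mu_k)^Ts_k-s_k^TB_ks_k\lesssim\Phi .$$

Since $\sigma\Phi\to0$, (3.14) applies. Lemma 3.3 and the rejection then give

$$\sqrt\Phi\,\|d_k\|\lesssim\mathrm{Pred}_k\le\frac{\mathrm{Pred}_k-\mathrm{Ared}_k}{1-\eta}\lesssim\|d_k\|^2,$$

which proves the claim.

The stage starts with a radius of at least $\Delta_{\min}$. Its first accepted step therefore has $\Delta_k\gtrsim\sqrt\Phi$, and Lemma 3.3 yields $S_j\ge\omega\Psi_j$ for some $\omega\in(0,1)$. Lemma 3.5 now gives $\beta_*\le\sqrt{1-\omega}<1$, a contradiction. □

## 5. Examples with unbounded penalty parameters.

### 5.1. A family of convex problems.

Put $v=x_1+x_2-2$ and $y=x_2-1$, and consider

$$\min_{x\in\mathbb R^2}\ F(v)+\tfrac12y^2\quad\text{s. t.}\quad y=0,\quad x\ge0,\qquad\text{with}\qquad B_k=B:=\begin{pmatrix}1&1\\1&2\end{pmatrix}. \tag{5.1}$$

Here $F$ is convex and continuously differentiable. The starting point has $v_0,y_0>0$, and we assume that on $(0,v_0]$ the derivative $F'$ is 1-Lipschitz with $0<F'(v)<v$. The point $x^*=(1,1)$ is a solution, with $\lambda^*=0$ and no active bounds. Throughout this section the steps are exact.

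Let $t_k=F'(v_k)$, and let $R_k$ be the target at iteration $k$. For $x$ near $x^*$ we have $\lambda(x)=F'(v)+y$. Since $s^TBs=(s_1+s_2)^2+s_2^2$, the model separates in the variables $v$ and $y$. Its unconstrained minimizer gives

$$v_{k+1}=v_k-t_k,\qquad y_{k+1}=\frac{\lambda_k}{1+\sigma_k},\qquad \lambda_{k+1}=\begin{cases}t_{k+1}+y_{k+1},&y_{k+1}\le R_k,\\ \lambda_k,&y_{k+1}>R_k.\end{cases} \tag{5.2}$$

We call iteration $k$ a *pass* in the first case and a *miss* in the second.

Under (5.2), $v_k$ and $t_k$ are positive and decrease to zero. Induction gives $0\le y_k\le Y$ and $0<\lambda_k\le t_0+Y$, where $Y=\max\{y_0,t_0/\sigma_0\}$. The Lipschitz bound on $F'$ gives $\mathrm{Ared}_k\ge\mathrm{Pred}_k$, so the radii never decrease.

Consequently, if $v_0$ and $y_0$ are small in terms of the algorithm's parameters, then the bounds, the trust region and the multiplier safeguards are never active, and $y_k\le\Delta_k$. We assume this from now on. The first component of $\bar g_k$ is $t_k>0$, so Step 1 neither stops nor raises. Thus (5.2) describes the run, with or without the radius safeguard, and (2.1) becomes

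$$t_k^2+(1+\sigma_k)(y_k-y_{k+1})^2<2\delta y_k^2/\sigma_k. \tag{5.3}$$

LEMMA 5.1. *Every miss is followed, at the same or a later iteration, by a raise, and later by a pass. Moreover, $x_k\to x^*$. If $\limsup_{k\to\infty}t_{k+l}/r_k=\infty$ for every integer $l\ge0$, then $\sigma_k\to\infty$.*

*Proof.* After a miss, $y$ keeps the same positive value and the misses continue until a raise occurs. Since $t_k\to0$, (5.3) eventually holds. If no pass followed, there would be infinitely many raises with fixed $\lambda_k$ and $R_k$. Then $y_k\to0$, which would produce a pass.

Thus there are infinitely many passes. By (5.2), $\lambda_k\to0$ and $y_k\to0$, so $x_k\to x^*$.

If $\{\sigma_k\}$ is bounded, all late iterations are passes. For some $l\ge0$ and all large $k$ we then have $t_k/(1+\sigma_k)\le y_{k+1}\le r_{k-l}$. This contradicts the last hypothesis. □

THEOREM 5.2. *Let the targets have rate $\beta_*<1$, let $\rho\in(\beta_*,1)$, and take $F(v)=\frac12(1-\rho)v^2$. For any parameters of Algorithm 1 and all sufficiently small $v_0,y_0>0$, the run on the strongly convex quadratic program (5.1) satisfies **A.1**–**A.4**, and $\sigma_k\to\infty$.*

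*Proof.* Here $Z=(1,0)^T$, $Z^TBZ=1$ and $Z^THZ=1-\rho$. Also $t_k=t_0\rho^k$, and $\limsup\rho^k/r_k=\infty$ because $\rho>\beta_*$. Apply Lemma 5.1. □

Theorems 4.4 and 5.2 together give the following characterization.

COROLLARY 5.3. *Fix a target sequence and use the radius safeguard. The penalty parameters are bounded for every problem and every run with admissible steps satisfying **A.1**–**A.3** if and only if $r_j^{1/j}\to1$.*

Theorem 4.2 of [13] makes no second order assumption. We next show that its assumption AS.5 cannot be replaced by any choice of summable targets.

PROPOSITION 5.4. *For every summable target sequence, there is a problem (5.1), with a Lipschitz gradient and the unique solution $x^*$, on which a run has $x_k\to x^*$ and $\sigma_k\to\infty$.*

*Proof.* Choose $\tau_i>0$ with $\sum_k\min\{r_{\lfloor k/2\rfloor},\tau_i\}\le2^{-i}$. For small $\varepsilon>0$, set

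$$t_k=\varepsilon\sum_{i\ge1}\min\{r_{\lfloor k/2\rfloor},\tau_i\},\qquad v_k=\sum_{i\ge k}t_i .$$

Then $\{t_k\}$ is positive and nonincreasing, $v_0\le\varepsilon$, and $t_k/r_{\lfloor k/2\rfloor}\to\infty$. In particular, $t_{k+l}/r_k\to\infty$ for each $l$.

Let $F'$ be the odd function that interpolates the points $(v_k,t_k)$ linearly and is constant beyond $v_0$. Its slopes $(t_k-t_{k+1})/t_k$ lie in $[0,1)$, and $0<F'(v)<v$ for $v>0$. Lemma 5.1 applies. □

For the targets $r_j=r_0(j+1)^{-2}$, the choice $F(v)=v^4/4$ already suffices. Indeed, $v_{k+1}^{-2}-v_k^{-2}\to2$, so $t_k\asymp k^{-3/2}$. Hence **A.3** cannot be removed from Theorem 4.4.

### 5.2. Growth rates for geometric targets.

From now on, $r_j=r_0\beta^j$, $\beta<\rho<1$ and $F(v)=\frac12(1-\rho)v^2$. A pass that immediately follows a miss is called a *recovery*.

When $\sigma_k$ is large, no raise occurs at an iteration $k$ that follows a pass. Indeed, (5.3) would give $t_k\le y_k$ and $y_{k+1}\ge y_k/2>0$, whereas $y_{k+1}=(t_k+y_k)/(1+\sigma_k)$. By Theorem 5.2 and Lemma 5.1, there are therefore infinitely many recoveries.

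LEMMA 5.5. *Let $p$ be a recovery with $\sigma=\sigma_p$ sufficiently large. There is a first miss $u>p$, no raise occurs in iterations $p,\dots,u$, and*

$$t_u\asymp\sigma R_u,\qquad y_u\le R_u/\beta,\qquad R_u<y_{u+1}\le\big(\rho/\beta+O(1/\sigma)\big)R_u. \tag{5.4}$$

*Proof.* We have $\lambda_p=\lambda_{p-1}$ and $y_p>R_p\ge y_{p+1}$. So a raise occurred in iteration $p-1$, and

$$y_p/y_{p+1}=(1+\sigma)/(1+\sigma/\theta)=\theta+O(1/\sigma).$$

Hence $y_p\asymp R_p$, and (5.3) fails at $p$. Since (5.3) holds at $p-1$, we also have $y_{p-1}\asymp y_p$ and $t_p\lesssim R_p/\sqrt\sigma$.

The subsequent iterations, up to and including the first miss, follow passes and so contain no raise. For these $k$ we have $R_k=\beta^{k-p}R_p$. With $\kappa=(1+\sigma-1/\rho)^{-1}$, solving (5.2) gives

$$y_{k+1}=\kappa t_k+(1+\sigma)^{p-k}(y_{p+1}-\kappa t_p)=\kappa t_k+O(R_k/\sigma).$$

The ratio $\kappa t_k/R_k$ starts at $O(\sigma^{-3/2})$ and is multiplied by $\rho/\beta>1$ at each pass. Thus the first miss $u$ exists, and $u\ge p+2$. The inequalities $y_u\le R_{u-1}$ and $y_{u+1}>R_u$ now yield

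$$1-O(1/\sigma)\le\kappa t_u/R_u\le\rho/\beta+O(1/\sigma),$$

and (5.4) follows. □

THEOREM 5.6. *If $\theta>\rho/\beta$, the run of Theorem 5.2 with geometric targets satisfies*

$$\sigma_k\asymp\exp(\gamma\sqrt k),\qquad\text{where}\qquad\gamma=\left(\frac{4\log\theta\,\log(1/\rho)\,\log(\rho/\beta)}{3\log(1/\beta)}\right)^{1/2}.$$

*Proof.* Take $p$, $u$ and $\sigma$ as in Lemma 5.5. From iteration $u+1$ until the next raise, $y$ is constant and (5.3) reads $t_k^2<2\delta y_{u+1}^2/\sigma$. By (5.4) this fails at $u+1$. Let $p'-1$ be the first iteration at which it holds. Then $t_{p'}\asymp R_u/\sqrt\sigma$ and $\sigma_{p'}=\theta\sigma$. Moreover,

$$y_{p'+1}=\frac{1+\sigma}{1+\theta\sigma}\,y_{u+1}\le\Big(\frac\rho{\beta\theta}+O(1/\sigma)\Big)R_u\le R_u .$$

So $p'$ is the next recovery, exactly one raise separates it from $p$, and $t_{p'}/R_{p'}\asymp\sigma_{p'}^{-1/2}$.

Between consecutive late recoveries, the ratio $t_k/R_k$ therefore behaves as follows. It rises from order $\sigma^{-1/2}$ to order $\sigma$, by the factor $\rho/\beta$ per iteration. It then falls back to order $\sigma^{-1/2}$, by the factor $\rho$ per iteration. Hence

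$$p'-p=\tfrac32\Lambda\log\sigma+O(1),\qquad\Lambda=\frac1{\log(\rho/\beta)}+\frac1{\log(1/\rho)}.$$

At the $i$-th recovery $p_i$ we have $\log\sigma_{p_i}=i\log\theta+O(1)$. Summation gives $p_i=\frac34\Lambda(\log\theta)\,i^2+O(i)$. For $p_i\le k<p_{i+1}$, it follows that

$$\log\sigma_k=\sqrt{\frac{4k\log\theta}{3\Lambda}}+O(1)=\gamma\sqrt k+O(1).\qquad\square$$

The values $\theta=10$ and $\beta=0.6$ used in [13] satisfy the hypothesis for every $\rho\in(0.6,1)$. We finally show that the exponent in Theorem 4.2 is attained, with no restriction on $\theta$.

THEOREM 5.7. *For the same quadratic program and geometric targets, there is a choice of $B_k\in\{B,\operatorname{diag}(1,0)\}$ for which the run satisfies **A.1**–**A.4** and*

$$\limsup_{\varepsilon\to0}\frac{\log\sigma(\varepsilon)}{\log(1/\varepsilon)}=\alpha:=1-\frac{\log\rho}{\log\beta}.$$

*Proof.* Both matrices have $Z^TB_kZ=1$, so **A.4** holds. Use $B$ until a recovery with a large penalty parameter is reached. We then proceed in rounds $i=1,2,\dots$, each starting at a recovery.

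In round $i$, keep $B$ until the start of the iteration $u$ given by Lemma 5.5. There $\lambda_u=t_u+y_u$ and $y_u/t_u=O(1/\sigma_u)$. Use $\operatorname{diag}(1,0)$ for the next $N$ iterations. When $\lambda_k=t_k+y_k$, this matrix gives the exact step $s_k=(-t_k,-y_k)^T$. Hence

$$y_{k+1}=0,\qquad t_{k+1}=\rho t_k-(1-\rho)y_k>0,$$

$$2(\mathrm{Ared}_k-\mathrm{Pred}_k)=t_k^2-(1-\rho)(t_k+y_k)^2-y_k^2\ge0,$$

because $y_k/t_k$ is small or zero. These $N$ iterations are therefore passes, with no raise and no decrease of the radius. After them,

$$\lambda_{u+N}=t_{u+N}=C_i\rho^N,\qquad R_{u+N}=R_u\beta^N=:\varepsilon,$$

where $C_i>0$ does not depend on $N$.

Now return to $B$. For large $N$, iteration $u+N$ is a miss. As in Lemma 5.1, a recovery $p'$ follows, and it starts the next round. By (5.2),

$$1+\sigma_{p'}\ge C_i\rho^N/\varepsilon=C_i'\,\varepsilon^{-\alpha},$$

with $C_i'>0$ independent of $N$.

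For large $N$ we also have $\chi_k>\varepsilon$ for all $k\le p'$. This is clear for the finitely many $k\le u$. For $u<k\le u+N$ we have $\chi_k\ge t_k/2\ge C_i\rho^N/2>\varepsilon$. For $u+N<k\le p'$ we have $\chi_k\ge y_k>\varepsilon$. Thus $\sigma(\varepsilon)\ge\sigma_{p'}$, and we can choose $N$ so that $\varepsilon<1/i$ and $\sigma(\varepsilon)\ge\varepsilon^{-\alpha+1/i}$.

The resulting run has $0<t_{k+1}\le\rho t_k$ and infinitely many passes, so $x_k\to x^*$. The upper limit is at least $\alpha$ by construction, and at most $\alpha$ by Theorem 4.2. □

## 6. Conclusion.

We have studied the penalty parameters of ALAS without assuming that its multipliers are eventually updated at every iteration. For runs with exact steps converging to a nondegenerate minimizer, the target ratio $\beta$ is the threshold for the relative error $\rho$ in **A.4**. Below it the penalty parameters are bounded. Above it they can diverge on a strongly convex quadratic program, and the worst growth exponent is $1-\log\rho/\log\beta$. With a radius safeguard, the targets that work for arbitrary bounded model Hessians and admissible steps are exactly those with $r_j^{1/j}\to1$.

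At $\rho=\beta$ we have shown only that $\sigma(\varepsilon)$ grows more slowly than every positive power of $1/\varepsilon$. The analysis also does not cover the first order multiplier update offered as an alternative in [13].
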